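# Optimal Ensemble Size for Agnostic Multi-Robust Learning Using ERM

Claude

*Autonomous unpublished manuscript*

## Abstract

Reductions from robust learning to ERM pay for robustness with an ensemble, whose members must all be stored and evaluated at test time. For $k$ perturbations per example and $g$ groups, Ahmadi, Blum, Montasser and Stangl (2023) combine $O(\ln k\ln g/\varepsilon^4)$ hypotheses to obtain worst-group robust risk $2\,\mathsf{OPT}+\varepsilon$. How many hypotheses does this guarantee require?

We show that the answer is
$$\Theta\!\left(\frac{\ln k}{\varepsilon^2}+\frac{\ln g}{\varepsilon}\right)$$
for small $\varepsilon$, $g\ge2$ and $k\ge16\ln^2(1/\varepsilon)$. The upper bound comes from a polynomial-time boosting algorithm that does not use group membership at test time. The lower bound holds even for learners that know the distribution and make a number of ERM calls exponential in the VC dimension. Voting cannot attain this size in general: with many groups, weighted and nested majority votes need $\Omega(\ln g/\varepsilon^2)$ members. Finally, we show that the best approximation factor with $T$ members is $\Theta((kg)^{1/\lceil T/2\rceil})$.

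## 1 Introduction

An adversarially robust predictor must be correct on every allowed perturbation of a test example. For patch attacks, Patch-Cleanser (Xiang et al., 2022) reduces this requirement to correctness on $k$ masked copies of the image. Ahmadi et al. (2023) study how to meet it with an ordinary ERM oracle when no hypothesis is perfectly robust. They also introduce *multi-robustness*: a single predictor, which is not told the group of its input, must have low robust risk on each of $g$ groups.

Their predictor is a majority of majorities. An inner layer of $O(\ln k/\varepsilon^2)$ hypotheses handles the perturbations, and an outer layer repeats this $O(\ln g/\varepsilon^2)$ times to handle the groups. Training happens once, but the ensemble is evaluated on every masked copy of every test image. We therefore ask how small the ensemble can be when training is allowed to be expensive.

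**Our Contributions.** We determine the optimal ensemble size up to a constant factor. For small $\varepsilon$, $g\ge2$ and $k\ge16\ln^2(1/\varepsilon)$, the bounds are as follows.

| Predictor | Members for risk $2\,\mathsf{OPT}+\varepsilon$ |
|---|---|
| Ahmadi et al. (2023) | $O(\ln k\,\ln g/\varepsilon^4)$ |
| Best weighted or nested vote, when $g\ge\varepsilon^{-20}$ | $\Theta(\ln k/\varepsilon^2+\ln g/\varepsilon^2)$ |
| Best ensemble | $\Theta(\ln k/\varepsilon^2+\ln g/\varepsilon)$ |

Thus the inner layer has the right size, and the outer layer can be replaced by a smaller, additive term. Up to a constant factor, $k^{1/\varepsilon}$ groups cost no more than two.

Section 3 gives the algorithm. It treats the members' answers on an input as evidence about which group the input came from, and uses that evidence to decide how much to trust the next member. More generally, it achieves approximation factor $2+\gamma$ with $O(\ln k/\gamma^2+\ln g/\gamma)$ members, however small the additive error.

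Section 4 gives the lower bounds. A single hypothesis already achieves $\mathsf{OPT}$, so the proofs must also show that the oracle cannot be made to reveal it. The same construction shows that efficient proper learners lose a factor $\Theta(kg)$.

### 1.1 Related Work

**Adversarial Learning using ERM.** Feige et al. (2015) learn a robust mixture of hypotheses by multiplicative weights. Montasser et al. (2020) prove that reductions to a PAC learner need $\Omega(\log k)$ calls. Montasser (2026) and Hanneke and Shaeiri (2026) obtain sample complexity linear in the VC dimension from a *robust* ERM oracle, and the former also bounds the number of calls from below. A lower bound on calls does not bound the ensemble size, because a learner can discard most of the answers.

**Multi-group Learning.** Blum et al. (2017) and Haghtalab et al. (2022) minimize the worst error over several distributions using votes or mixtures. Tosh and Hsu (2022) and Okoroafor (2026b) compete with a separate hypothesis on each group, in a setting where group membership is available to the predictor. The main concern of these works is sample complexity.

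**Boosting with Few Hypotheses.** The quadratic dependence of boosting on the inverse edge goes back to Freund (1995). Alon et al. (2021) showed that rules other than voting can avoid it for simple base classes. Theirs is the closest result to our upper bound, and we compare the two in Section 3.1.

## 2 Setup and Notation

Let $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$ have VC dimension at most $d$. Each $x$ has a nonempty perturbation set $\mathcal U(x)$ of size at most $k$. Let $\mathcal D_j$ be the data distribution conditioned on group $j\in[g]$. We assume $k,g\ge2$ and set $\operatorname{sign}(0)=1$. Define
$$R_j(f)=\Pr_{(x,y)\sim\mathcal D_j}[\exists z\in\mathcal U(x):f(z)\ne y],\qquad \mathsf{OPT}=\inf_{h\in\mathcal H}\max_jR_j(h).$$
Given a sample $S$ containing $m$ examples from each group, $\mathbb E_j$ denotes the empirical average over group $j$, and $\mathsf{OPT}_S$ is the empirical version of $\mathsf{OPT}$. For a distribution $Q$ on $\mathcal H$, let
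$$\ell_Q(x,y)=\max_{z\in\mathcal U(x)}\Pr_{h\sim Q}[h(z)\ne y].$$

A learner accesses $\mathcal H$ only through an ERM oracle. The oracle takes any finite weighted set of labeled points and returns a hypothesis of least weighted error. The learner must work for every such oracle.

An *ensemble of size $T$* is a predictor
$$z\mapsto A(h_1(z),\dots,h_T(z)),$$
where the *members* $h_1,\dots,h_T$ are distinct oracle answers and the *rule* $A:\{\pm1\}^T\to\{\pm1\}$ is arbitrary. Repeated members can always be merged by changing the rule.

We often use Hoeffding's lemma: if $X$ lies in an interval of length $a$, then $\ln\mathbb Ee^X\le\mathbb EX+a^2/8$.

## 3 Minimizing Ensemble Size Using an ERM Oracle

We begin with an example in which voting wastes information.

**Example 1.** Suppose each group is a single unperturbed point, and each hypothesis is correct on each point independently with probability $1/2+\gamma$, for small $\gamma$. A majority of $T$ hypotheses errs on a given point with probability $e^{-O(1+\gamma^2T)}$. For large $g$, it therefore needs $\Omega(\ln g/\gamma^2)$ members to be correct on all groups.

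On the other hand, each hypothesis separates two oppositely labeled points with probability at least $1/2$. After $O(\ln g)$ hypotheses, all such pairs are likely to be separated, and a lookup table is correct on every group.

When groups are general distributions, a lookup table need not generalize. Our algorithm instead maintains a belief about the group for each of the two possible labels.

Its input is a finitely supported distribution $Q$ on $\mathcal H$, a number $\gamma\in(0,1]$, and finitely supported measures $\mu_1,\dots,\mu_g$ on labeled examples, each of mass at most one. Set $\theta_j=2\int\ell_Q\,d\mu_j+\gamma$.

Its state consists of a number $B$, a score $F(z)$, and a probability vector $q(\cdot\mid z,y)$ on $[g]$ for each $z$ and $y$. The state determines
$$G(j,z,y)=B-yF(z)-\ln q(j\mid z,y),$$
$$L_j=\frac1\gamma\int\ln\Big(1+\sum_{z\in\mathcal U(x)}e^{\gamma G(j,z,y)}\Big)d\mu_j-\theta_jB,\qquad \Psi=\ln\sum_je^{L_j}.$$
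Let $\lambda_j=e^{L_j-\Psi}$. For a function $\phi(z,y)$, write
$$\rho_j[\phi]=\int\frac{\sum_{z\in\mathcal U(x)}e^{\gamma G(j,z,y)}\phi(z,y)}{1+\sum_{z\in\mathcal U(x)}e^{\gamma G(j,z,y)}}\,d\mu_j,\qquad \rho[\phi]=\sum_j\lambda_j\rho_j[\phi].$$
Each $\rho_j$ is a measure of mass at most one.

---

**Algorithm 1: Boosting with beliefs about the group**

Set $\alpha=\gamma/20$, $\nu=1/100$ and $K=\lceil(128/\gamma)^2\rceil$. Brackets $\langle\cdot\rangle$ denote the average over $r\in[K]$.

Start with $B=0$, $F\equiv0$ and $q\equiv1/g$. While $\Psi\ge0$, run the following round.

1. If $\rho[1]\le\sum_j\lambda_j\theta_j-\gamma/4$, add $\alpha$ to $B$ and end the round.
2. Choose $h\in\operatorname{supp}Q$ maximizing $\rho[yh]$. Set $w=0\in\mathbb R^g$.
3. For $r=1,\dots,K$:
   - (a) Round each coordinate of $w$ to the nearest multiple of $1/\lceil64/\gamma\rceil$, and call the result $v^r$. Define $a^r(z)$ and $b^r(z)$ by
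   $$\textstyle\sum_jq(j\mid z,y)v^r_j=a^r(z)+y\,b^r(z)\qquad\text{for }y=\pm1.$$
   Let $s^r=\operatorname{sign}b^r$.
   - (b) If $\rho[ys^r]>\gamma/4$, add $\alpha s^r$ to $F$, discard $h$, and end the round.
   - (c) Let $\psi^r=h-s^r$ and $e^r_j=\rho_j[y\psi^r]$. Add $(e^r_j-2w_j)/(2\sqrt K)$ to each $w_j$, and clip it to $[-1,1]$.
4. Keep $h$. With $u_j(z,y)=\nu y\langle\psi^r(z)v^r_j\rangle$, update
$$F\leftarrow F+\nu\langle\psi^r(1+a^r)\rangle,\qquad q(j\mid z,y)\leftarrow\frac{q(j\mid z,y)(1+u_j)}{\sum_iq(i\mid z,y)(1+u_i)}.$$

**Output:** $\operatorname{sign}F$.

---

**Theorem 1.** *Let $\gamma,\varepsilon,\delta\in(0,1]$. There is a learner that makes $O(\ln(kg)/\varepsilon^2)$ ERM calls and outputs an ensemble $f$ of size at most*
$$T=O\!\left(\frac{\ln k}{\gamma^2}+\frac{\ln g}{\gamma}\right)$$
*such that, with probability at least $1-\delta$,*
$$\max_jR_j(f)\le(2+\gamma)\,\mathsf{OPT}+\varepsilon.$$
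*It uses $m=\tilde O\big((dT+gT/\gamma^2+\ln(1/\delta))/\varepsilon^2\big)$ examples per group and an expected polynomial number of real arithmetic operations. Its rule can be stored in $g\cdot\mathrm{poly}(T)$ bits and evaluated in $g\cdot\mathrm{poly}(T)$ operations.*

**Remark 1.** Setting both accuracy parameters to $\varepsilon/2$ gives risk $2\,\mathsf{OPT}+\varepsilon$. To predict at $z$, one replays the updates of $F(z)$, $q(\cdot\mid z,+1)$ and $q(\cdot\mid z,-1)$. This requires only the recorded vectors $v^r$ and the values of the kept hypotheses at $z$.

### 3.1 Comparison with prior related work

Alon et al. (2021) fit $m$ points with $O(\log m/\gamma)$ weak hypotheses of edge $\gamma$, by separating oppositely labeled pairs. Example 1 uses their idea. Once $m$ is large enough for their rule to generalize, the ensemble size depends on the dimension of the base class. The size in Theorem 1 depends on neither $m$ nor $d$, and the sample size is polynomial in all parameters.

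Step 3(b) balances the labels before a new hypothesis is accepted. Balancing is also used in boosting by branching programs (Mansour and McAllester, 2002).

### 3.2 Proof of Theorem 1

The proof first computes a large mixture and then compresses it. The first step is a single-layer version of the multiplicative-weights arguments of Feige et al. (2015) and Ahmadi et al. (2023).

**Lemma 2.** *With $T_0$ ERM calls, one can find a distribution $Q$, uniform on the $T_0$ answers, such that $\mathbb E_j\ell_Q\le\mathsf{OPT}_S+\sqrt{\ln(kg)/T_0}$ for all $j$.*

The majority vote of $Q$ has robust loss at most $2\ell_Q$ on each example. Together with uniform convergence, this gives the upper bound for votes in the table. The main step is the compression.

**Lemma 3.** *Algorithm 1 keeps at most $T=O(\ln k/\gamma^2+\ln g/\gamma)$ hypotheses and stops within $O(T/\gamma)$ rounds. Its output $f$ satisfies, for all $j$,*
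$$\mu_j\{(x,y):\exists z\in\mathcal U(x),\ f(z)\ne y\}\le2\int\ell_Q\,d\mu_j+\gamma.$$

The potential $\Psi$ starts at $O(\ln k/\gamma+\ln g)$. An ordinary boosting step may lower it by only about $\gamma^2$, because the new hypothesis can help some groups greatly while hurting others. Such a hypothesis also carries information about the group. The update of $q$ uses this information to cancel the variance across groups, so that $\Psi$ falls by $\Omega(\gamma)$.

To finish, we add a small vote that settles the easy examples. This turns the additive error $\gamma$ into a multiplicative one. Full proofs are in Appendices A.1–A.3.

## 4 Lower bounds on a set of groups

All our hard instances come from the following noise model.

**Definition 1 (Profile).** A *profile* consists of labels $y_1,\dots,y_g$ and a matrix $p\in[0,1]^{g\times N}$, whose columns are called *types*. Let $\bar p$ be the largest row average. For a rule $A$ and a list $\tau$ giving a type to each input of $A$, let
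$$\mathrm{err}_j(\tau,A)=\Pr[A(\pi)\ne y_j],$$
where the signs $\pi_i$ are independent and $\Pr[\pi_i\ne y_j]=p_{j\tau_i}$.

**Definition 2 (Failure).** A learner *fails at $\gamma$* if there is an instance with the given $k,g,d$ and with $\mathsf{OPT}<1/2$ on which, with probability at least $3/4$, its output satisfies $\max_jR_j(f)>2\,\mathsf{OPT}+\gamma$.

Failure at $\gamma$ also rules out the guarantee $(2+\gamma)\mathsf{OPT}+\varepsilon$ for every $\varepsilon\le\gamma/2$.

**Summary of Results.** Lemma 4 turns any profile into a learning problem whose good hypothesis is hidden from the learner. Theorem 6 uses it to match Theorem 1. Theorem 7 shows that rules with short descriptions, including votes, need more members. Theorem 8 treats very small ensembles. All of these results allow unlimited samples and computation.

### 4.1 Comparison to Prior Work on Oracle Lower Bounds

Independently noisy hypotheses appear in the boosting lower bound of Freund (1995). Random matrices appear in the sparsity lower bound of Klein and Young (2015). Hiding a good hypothesis behind decoys is used by Karbasi and Larsen (2024), Voitovych et al. (2026) and Okoroafor (2026a).

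In our construction, the hidden hypothesis has the same error probability at every point as an average decoy. It is better only because its errors coincide within each perturbation set and are not concentrated on any group. To hide it from exact ERM with arbitrary real weights, we adapt the splitting argument of Montgomery-Smith (1990). Giannopoulos and Hartzoulaki (2002) prove a related statement for random polytopes.

### 4.2 Lower bounds matching the boosting algorithm

**Lemma 4.** *For each $p_0\in(0,1/2]$ there are $c,C>0$ with the following property. Fix a profile with entries in $[p_0,1-p_0]$, a number $\zeta\in(0,1)$, and $d\ge C(k+T+\ln(gN/\zeta))$. Suppose a learner makes at most $e^{cd/k}$ ERM calls and outputs an ensemble $f$ of size at most $T$, with rule $A$.*

*Then there is an instance of VC dimension at most $d$ with $\mathsf{OPT}\le\bar p+\zeta$ on which, with probability at least $3/4$, some list of types $\tau$ satisfies*
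$$R_j(f)\ge1-(1-\mathrm{err}_j(\tau,A))^k-\zeta\qquad\text{for all }j.$$
*This holds even if the learner knows the distribution.*

The proof is in Appendix A.4. We also need a standard testing bound.

**Lemma 5.** *Let $0\le b\le1/4$. Suppose a test guesses $y\in\{\pm1\}$ from at most $T$ independent signs, each equal to $y$ with probability $1/2+b$. For some $y$, it errs with probability at least $\frac14e^{-16b^2T}$.*

*Proof.* By the Bretagnolle–Huber inequality (see Tsybakov, 2009), the two error probabilities sum to at least $\frac12e^{-\mathrm{KL}}$. Here $\mathrm{KL}\le2bT\ln\frac{1+2b}{1-2b}\le16b^2T$. ∎

In the next two theorems, $\gamma_0,c,C>0$ are absolute constants, and we assume
$$0<\gamma\le\gamma_0,\qquad k\ge16\ln^2(1/\gamma),\qquad d\ge C\big(k+\ln(kg)/\gamma^2\big).\tag{1}$$

**Theorem 6.** *Assume (1). A learner fails at $\gamma$ if it makes at most $e^{cd/k}$ ERM calls and outputs ensembles of size at most*
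$$c\left(\frac{\ln k}{\gamma^2}+\frac{\ln g}{\gamma}\right).$$

*Proof.* Let $T$ be the learner's size bound. It suffices to find a profile with entries in $[1/4,3/4]$ and $N\le\lceil\ln(4g)/\gamma^2\rceil$ such that
$$\bar p\le\tfrac12-2\gamma,\qquad \max_j\mathrm{err}_j(\tau,A)\ge\frac1{4\sqrt k}\tag{2}$$
for every rule $A$ available to the learner and every $\tau$. Indeed, Lemma 4 with $\zeta=\gamma/4$ then gives
$$\max_jR_j(f)\ge1-e^{-\sqrt k/4}-\tfrac14\gamma\ge1-\tfrac54\gamma,\qquad 2\,\mathsf{OPT}+\gamma\le1-\tfrac52\gamma.$$

If $g<\gamma^{-20}$, then $\ln g/\gamma\le20\ln k/\gamma^2$. So for small enough $c$, one of the following cases applies.

*Case 1: $T\le\ln k/(128\gamma^2)$.* Use one type, set every entry to $1/2-2\gamma$, and let both labels occur. Lemma 5 with $b=2\gamma$ gives (2).

*Case 2: $g\ge\gamma^{-20}$ and $T\le\ln g/(48\gamma)$.* Let $N=\lceil\ln(4g)/\gamma^2\rceil$. Draw $\lfloor g/2\rfloor\ge g/3$ rows with independent entries, each equal to $1/4$ with probability $12\gamma$ and to $1/2$ otherwise. Use each row once with each label, and repeat one if $g$ is odd.

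The entries have mean $1/2-3\gamma$. By Hoeffding's inequality, $\bar p\le1/2-2\gamma$ except with probability at most $ge^{-8N\gamma^2}\le1/4$.

Fix $\tau$. A row equals $1/2$ on all types in $\tau$ with probability at least
$$(1-12\gamma)^T\ge e^{-24\gamma T}\ge g^{-1/2}.$$
For such a row, $\pi$ is uniform under both labels. Every rule then has error at least $1/2$ on one of the row's two groups.

The probability that some $\tau$ has no such row is at most $(N+1)^Te^{-\sqrt g/3}$. Both $T$ and $N$ are $O(g^{1/10}\ln g)$, and $g\ge\gamma_0^{-20}$. This probability is therefore below $1/2$ for small $\gamma_0$, so a profile satisfying (2) exists. ∎

**Theorem 7.** *Assume (1) and $g\ge\gamma^{-20}$. Let $\kappa\in(0,1/2]$, and fix a family $\mathcal A$ of rules with $\ln|\mathcal A|\le g^{1-\kappa}/24$. A learner fails at $\gamma$ if it makes at most $e^{cd/k}$ ERM calls, uses a rule in $\mathcal A$, and outputs ensembles of size at most*
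$$\frac{\kappa\ln g}{576\gamma^2}.$$

*Proof.* Draw a profile as in Case 2, but let each entry be $1/4$ with probability $1/2+6\gamma$ and $3/4$ otherwise. The mean is again $1/2-3\gamma$, so the bound on $\bar p$ holds with probability at least $3/4$.

Fix $A$ and $\tau$. Given a row and a label $y$, assign a sign $\sigma_\iota$ to each distinct type $\iota$ in $\tau$. It is $y$ if the entry is $1/4$, and $-y$ otherwise. Given $\sigma$, the inputs $\pi_i$ are independent and equal $\sigma_{\tau_i}$ with probability $3/4$, whatever the label. Let $\tilde A(\sigma)$ be a most likely value of $A(\pi)$ given $\sigma$. Whenever $\tilde A(\sigma)\ne y$, the corresponding group has $\mathrm{err}_j\ge1/2$.

Apply Lemma 5 to $\tilde A$ with $b=6\gamma$. For one of the labels, each row has $\tilde A(\sigma)\ne y$ independently with probability at least $g^{-\kappa}/4$. The probability that some pair $(A,\tau)$ has no such row is at most
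$$|\mathcal A|\,(N+1)^T\exp(-g^{1-\kappa}/12)\le(N+1)^Te^{-\sqrt g/24}<\tfrac12.$$
Hence some profile satisfies (2). ∎

**Remark 2.** There are $2^{O(n^2)}$ threshold functions of $n$ bits. So there are $2^{O(T^3)}$ rules computed by at most $T$ weighted-majority gates on at most $T$ inputs. In Theorem 7 we have $T^3=o(\sqrt g)$, so the choice $\kappa=1/2$ covers all these rules, including majorities of majorities.

Letting $\kappa\to0$ shows that an ensemble of size $o(\ln g/\gamma^2)$ needs a rule of $g^{1-o(1)}$ bits. The description length in Theorem 1 therefore has the optimal exponent in $g$.

**Remark 3.** The hard instances can have arbitrarily small $\mathsf{OPT}$. Add to each group an unperturbed point of conditional mass $1-a$ on which every hypothesis is correct. This multiplies both $\mathsf{OPT}$ and the lower bound on the risk by $a$, so their ratio is unchanged.

### 4.3 Small Ensembles

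Ahmadi et al. (2023, Example 1) show that ERM on the augmented dataset can lose a factor of about $k$. The case $T=1$ of the next theorem shows that every efficient proper learner loses a factor of order $kg$.

**Theorem 8.** *Fix $T\ge1$ and let $t=\lceil T/2\rceil$.*

1. *With polynomially many samples and ERM calls, a learner can output an ensemble of size at most $T$ that, with high probability, has $\max_jR_j(f)\le12(kg)^{1/t}\,\mathsf{OPT}+\varepsilon$.*
2. *There is $c=c(k,g,T)>0$ such that the following holds for all large $d$. Every learner that makes at most $e^{cd}$ calls and outputs ensembles of size at most $T$ has an instance with $\mathsf{OPT}\le44(kg)^{-1/t}$ on which $\max_jR_j(f)\ge1/2$ with probability at least $3/4$.*

The proof is in Appendix A.5.

## 5 Conclusion

Perturbations and groups contribute differently to the size of a multi-robust ensemble. Perturbations cost $\ln k/\varepsilon^2$ members under any rule. Groups cost $\ln g/\varepsilon^2$ members under voting, but only $\ln g/\varepsilon$ under a rule that records how each member behaves on each group.

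Our lower bounds concern predictors that see the input only through their members, and Theorem 6 requires $k\ge16\ln^2(1/\gamma)$. We leave open the optimal size for smaller $k$, and the smallest sample from which an ensemble of optimal size can be learned.

## A Supplementary Materials

### A.1 Proof of Lemma 2

Let $M(z,y)$ count the answers so far that mislabel $(z,y)$. Set $a=2\sqrt{\ln(kg)/T_0}$ and
$$V_j=\mathbb E_j\ln\sum_{z\in\mathcal U(x)}e^{aM(z,y)},\qquad V=\ln\sum_je^{V_j}.$$
Initially $V\le\ln(kg)$.

In each round, call ERM on the following distribution. Choose $j$ with probability proportional to $e^{V_j}$, then a uniform example of group $j$, then $z\in\mathcal U(x)$ with probability proportional to $e^{aM(z,y)}$. The hypothesis attaining $\mathsf{OPT}_S$ has error at most $\mathsf{OPT}_S$ on this distribution, so the answer does too.

By Hoeffding's lemma, $V_j$ grows by at most $a$ times the answer's error conditional on $j$, plus $a^2/8$. A second application shows that $V$ grows by at most $a\,\mathsf{OPT}_S+a^2/4$. After $T_0$ rounds,
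$$aT_0\,\mathbb E_j\ell_Q\le V_j\le V\le\ln(kg)+T_0\big(a\,\mathsf{OPT}_S+a^2/4\big).$$
Dividing by $aT_0$ proves the lemma. ∎

### A.2 Proof of Lemma 3

**Initial and final states.** Initially $L_j\le\gamma^{-1}\ln(1+kg^\gamma)$, so
$$\Psi\le\Psi_0:=\frac{\ln(k+1)}\gamma+2\ln g.$$

At termination every $L_j$ is negative. The integral in $L_j$ is nonnegative, so $B>0$. If $\operatorname{sign}F(z)\ne y$, then $yF(z)\le0$ and hence $G(j,z,y)\ge B$. Therefore
$$B\cdot\mu_j\{\exists z\in\mathcal U(x):\operatorname{sign}F(z)\ne y\}-\theta_jB\le L_j<0.$$
This is the claimed error bound. It remains to count the rounds.

**Effect of an update.** Primes denote the state after a round. Suppose that $G'(j,z,y)\le G(j,z,y)-\Delta_j(z,y)$, where $|\Delta_j|\le\Lambda$. Then
$$L'_j-L_j\le-\rho_j[\Delta_j]+\frac{\gamma\Lambda^2}2-\theta_j(B'-B).\tag{3}$$
To see this, fix an example. Consider the distribution with weight $e^{\gamma G(j,z,y)}$ on each $z\in\mathcal U(x)$ and weight $1$ on an extra point where $\Delta_j=0$. The logarithm inside $L_j$ grows by at most $\ln\mathbb Ee^{-\gamma\Delta_j}$. Hoeffding's lemma and integration against $\mu_j$ give (3).

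We also have
$$\Psi'-\Psi=\ln\sum_j\lambda_je^{L'_j-L_j}.\tag{4}$$

**Rounds ending in Step 1.** Here $\Delta_j=-\alpha$, so (3) gives
$$L_j'-L_j\le\alpha(\rho_j[1]-\theta_j)+\alpha^2/2.$$
The numbers $\rho_j[1]-\theta_j$ lie in $[-3,1]$, and their $\lambda$-average is at most $-\gamma/4$. By (4) and Hoeffding's lemma,
$$\Psi'-\Psi\le-\alpha\gamma/4+5\alpha^2/2=-\gamma^2/160.$$

**Rounds ending in Step 3(b).** Here $\Delta_j=\alpha ys^r$. The numbers $\rho_j[ys^r]$ lie in $[-1,1]$, and their $\lambda$-average exceeds $\gamma/4$. The same argument gives
$$\Psi'-\Psi\le-\alpha\gamma/4+\alpha^2\le-\gamma^2/160.$$

**Rounds ending in Step 4.** Write $\bar e_j=\langle e^r_j\rangle\in[-2,2]$. We establish three inequalities.

First, the average edge is positive. Since Step 1 did not apply,
$$\mathbb E_{h'\sim Q}\,\rho[yh']\ge\rho[1]-2\sum_j\lambda_j\int\ell_Q\,d\mu_j>\frac{3\gamma}4.$$
Thus $\rho[yh]\ge3\gamma/4$. Since Step 3(b) never applied,
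$$\sum_j\lambda_j\bar e_j=\rho[yh]-\langle\rho[ys^r]\rangle\ge\gamma/2.\tag{5}$$

Second, the vectors $v^r$ track the edges of the individual groups. Step 3(c) runs projected online gradient ascent on $[-1,1]$ with the concave, $4$-Lipschitz gains $v\mapsto e_j^rv-v^2$. For any sequence of such gains, step size $1/(2\sqrt K)$ gives average regret at most $8/\sqrt K\le\gamma/16$ (Zinkevich, 2003). Rounding costs at most another $\gamma/16$. Comparing with the fixed choice $v=\bar e_j/2$, we get
$$\big\langle e^r_jv^r_j-(v^r_j)^2\big\rangle\ge\bar e_j^2/4-\gamma/8.\tag{6}$$

Third, the update of $F$ pays for normalizing $q$. The choice of $s^r$ ensures that $\psi^rb^r=hb^r-|b^r|\le0$. Hence
$$\bar u:=\sum_iq(i\mid z,y)u_i=\nu\langle y\psi^ra^r+\psi^rb^r\rangle\le\nu\langle y\psi^ra^r\rangle.\tag{7}$$

We now combine them. We have $|u_j|\le2\nu$ and $u_j^2\le4\nu^2\langle(v_j^r)^2\rangle\le\nu\langle(v_j^r)^2\rangle$. Recall that $x-x^2\le\ln(1+x)\le x$ for $|x|\le1/2$. Using (7),
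$$\begin{aligned}
G-G'&=\nu\langle y\psi^r(1+a^r)\rangle+\ln(1+u_j)-\ln(1+\bar u)\\
&\ge\nu\langle y\psi^r\rangle+u_j-u_j^2\\
&\ge\nu\big\langle y\psi^r(1+v^r_j)-(v^r_j)^2\big\rangle=:\Delta_j.
\end{aligned}$$
Here $|\Delta_j|\le5\nu$. By (6) and $\rho_j[1]\le1$,
$$\rho_j[\Delta_j]\ge\nu\big(\bar e_j+\bar e_j^2/4-\gamma/8\big).$$
Since $\gamma(5\nu)^2/2=\nu\gamma/8$ and $\nu/4\ge\nu^2$, inequality (3) yields
$$L'_j-L_j\le-\nu\bar e_j-(\nu\bar e_j)^2+\nu\gamma/4\le\ln(1-\nu\bar e_j)+\nu\gamma/4.$$
Finally, (4) and (5) give
$$\Psi'-\Psi\le\ln(1-\nu\gamma/2)+\nu\gamma/4\le-\gamma/400.$$

The algorithm therefore keeps at most $400\Psi_0/\gamma+1$ hypotheses and runs at most $160\Psi_0/\gamma^2+1$ other rounds. ∎

### A.3 Proof of Theorem 1

By Lemma 2, we can find $Q$ with $\eta:=\max_j\mathbb E_j\ell_Q\le\mathsf{OPT}_S+\varepsilon/9$. If $\eta=0$, output any hypothesis in its support, which has zero empirical robust risk.

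Otherwise, write $\ell=\ell_Q$. Call an example *easy* if $\ell\le1/32$, *intermediate* if $1/32<\ell\le1/2$, and *lost* if $\ell>1/2$.

**The predictor.** Let $\mu_j$ be the empirical measure of group $j$, restricted to intermediate examples and divided by $32\eta$. Its mass is at most one by Markov's inequality. Run Algorithm 1 with accuracy $\gamma/64$, and call its output $f_0$.

Next, draw $n=\lceil8\ln(128kg/\gamma)\rceil$ hypotheses independently from $Q$. If at least $3n/4$ of them agree at $z$, let $f(z)$ be their label. Otherwise let $f(z)=f_0(z)$. The total number of members is at most $T=O(\ln k/\gamma^2+\ln g/\gamma)$.

**Empirical risk.** Call an easy example *spoiled* if more than $n/4$ of the draws err on one of its perturbations. This has probability at most
$$k2^n\ell^{n/4}=k(16\ell)^{n/4}\le32k\ell\,2^{-n/4}.$$
Call an intermediate example spoiled if at least $3n/4$ of the draws err on one of its perturbations. By Hoeffding's inequality, this has probability at most $ke^{-n/8}\le32k\ell e^{-n/8}$.

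Both bounds are at most $\gamma\ell/(4g)$. So, with probability at least $1/2$, the spoiled mass summed over all groups is at most $\gamma\eta/2$. Redraw until this holds.

An example on which $f$ is not robustly correct is spoiled, or lost, or an intermediate example on which $f_0$ is not robustly correct. By Lemma 3, the empirical risk in group $j$ is at most
$$\frac{\gamma\eta}2+2\,\mathbb E_j[\ell;\text{lost}]+2\,\mathbb E_j[\ell;\text{intermediate}]+32\eta\cdot\frac\gamma{64}\le(2+\gamma)\eta.$$

**Generalization.** List the members with repetitions allowed. The rule is determined by the sequence of round types, one vector for each round ending in Step 3(b), and $K$ vectors for each round ending in Step 4. The vectors lie on a fixed grid, so this takes
$$b=O\big(gT\gamma^{-2}\ln(2/\gamma)\big)$$
bits. Replaying the updates at a point takes $O(gT/\gamma^2)$ operations.

By Sauer's lemma, all such predictors together have at most $2^{b+1}(2mk+1)^{dT}$ robust-loss patterns on any $2m$ examples. Apply the Vapnik–Chervonenkis inequality in each group. With probability at least $1-\delta/2$, all empirical and true risks differ by at most
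$$O\!\left(\sqrt{\frac{b+dT\ln(2mk+1)+\ln(2g/\delta)}m}\right).$$
For the stated $m$, this is at most $\varepsilon/3$. Hoeffding's inequality, applied to a near-optimal hypothesis, gives $\mathsf{OPT}_S\le\mathsf{OPT}+\varepsilon/9$ with probability at least $1-\delta/2$. Thus
$$\max_jR_j(f)\le(2+\gamma)(\mathsf{OPT}+2\varepsilon/9)+\varepsilon/3\le(2+\gamma)\mathsf{OPT}+\varepsilon.\qquad∎$$

### A.4 Proof of Lemma 4

All constants in this proof depend only on $p_0$.

**The instance.** Group $j$ has $M=\lceil2^{d/8}\rceil$ equally likely examples, all labeled $y_j$. Each example has $k$ perturbations, including itself, and the perturbation sets are disjoint. The domain has $n=gMk$ points. Let $j(z)$ be the group of $z$, and let $\bar p_z$ be the average of row $j(z)$.

Identify a hypothesis $h$ with its error vector $\xi\in\{0,1\}^n$, where $\xi_z=1$ means $h(z)\ne y_{j(z)}$. Every ERM query asks for a maximizer of $w\cdot\xi$, for some $w\in\mathbb R^n$. The class contains two kinds of hypotheses.

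- For each type $\iota$, there are $\lceil2^{d/2}\rceil$ independent *decoys*. Their coordinates are independent, with $\Pr[\xi_z=1]=p_{j(z)\iota}$.
- There is one *hidden* hypothesis $\xi^*$. Independently for each example $x$, it errs on all of $\mathcal U(x)$ with probability $\bar p_x$, and otherwise is correct on all of $\mathcal U(x)$.

The class has at most $2^d$ elements, so its VC dimension is at most $d$. The oracle returns the first best decoy, unless $\xi^*$ is strictly better.

**An anticoncentration bound.** Let $Y=\sum_zw_z(\xi_z-\mathbb E\xi_z)$ be a sum over some coordinates of a random decoy. Let $b$ be the Euclidean norm of its coefficients. Then $\mathbb EY^2\ge p_0b^2/2$ and $\mathbb EY^4\le3b^4$. For $b>0$, Hölder's inequality gives
$$\mathbb EY_+=\tfrac12\mathbb E|Y|\ge\frac{(\mathbb EY^2)^{3/2}}{2(\mathbb EY^4)^{1/2}}=\Omega(b).$$
The Paley–Zygmund inequality for $Y_+$ then gives a constant $c_1\in(0,1]$ such that
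$$\Pr[Y\ge c_1b]\ge c_1.\tag{8}$$
This also holds when $b=0$.

**A threshold for each query.** Choose an integer $s=\Theta(d)$ small enough that $n_0=\lceil2s/p_0\rceil$ satisfies $p_0^{n_0}c_1^s\ge2^{-d/4}$. In particular $n_0\le d/4\le n$.

Fix $w$. Let $I$ consist of the $n_0$ coordinates with largest $|w_z|$, and let $J$ be the rest. Put $a=\min_{z\in I}|w_z|$ and $\sigma^2=\sum_{z\in J}w_z^2$. Define
$$V(w)=\sum_{z\in I}\max(w_z,0)+\sum_{z\in J}w_z\bar p_z+c_1\sigma\sqrt s-as.$$

**Some decoy reaches the threshold.** By averaging over the types, some type $\iota$ has
$$\sum_{z\in J}w_zp_{j(z)\iota}\ge\sum_{z\in J}w_z\bar p_z.$$
Split $J$ into $s$ parts, by repeatedly placing a coordinate in the part with the smallest sum of squared weights. These sums differ by at most $a^2$, so each part has norm at least $\sigma/\sqrt s-a$.

With probability at least $p_0^{n_0}c_1^s\ge2^{-d/4}$, a random decoy of type $\iota$ has $\xi_z=\mathbf 1[w_z>0]$ throughout $I$ and satisfies the event in (8) on every part. Such a decoy has $w\cdot\xi\ge V(w)$.

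To handle all $w$ at once, we use the $\epsilon$-net theorem (Blumer et al., 1989). It states that, with probability at least $1-\delta'$, a sample of size $O((n\ln(1/\beta)+\ln(1/\delta'))/\beta)$ meets every halfspace in $\mathbb R^n$ of probability at least $\beta$. Apply it to each type with $\beta=2^{-d/4}$ and $\delta'=1/(4N)$. The required size is $O(gkd\,2^{3d/8})$, which is at most $2^{d/2}$ when $C$ is large. So with probability at least $3/4$,
$$\text{for every }w\text{, some decoy has }w\cdot\xi\ge V(w).\tag{9}$$

**The hidden hypothesis rarely exceeds it.** Count the coordinates $z\in I$ with $\xi^*_z\ne\mathbf 1[w_z>0]$. The count has mean at least $p_0n_0\ge2s$. It is a sum of independent terms, one per example, whose squared ranges sum to at most $kn_0$. By Hoeffding's inequality, it is at least $s$ except with probability $e^{-2s^2/(kn_0)}$. When it is at least $s$,
$$\sum_{z\in I}w_z\xi^*_z\le\sum_{z\in I}\max(w_z,0)-as.$$

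Likewise, $\sum_{z\in J}w_z(\xi_z^*-\bar p_z)$ is a centered sum of independent terms, one per example. By Cauchy–Schwarz, their squared ranges sum to at most $k\sigma^2$. The sum exceeds $c_1\sigma\sqrt s$ with probability at most $e^{-2c_1^2s/k}$.

Hence, for a constant $c>0$ and every fixed $w$,
$$\Pr[w\cdot\xi^*>V(w)]\le2e^{-2cd/k}.\tag{10}$$

**Ensembles of decoys follow the profile.** Fix at most $T$ distinct decoy indices, with types $\tau$, and a rule $A$. The risk of this ensemble in group $j$ is an average of $M$ independent indicators, each with mean $1-(1-\mathrm{err}_j(\tau,A))^k$. The probability that any such risk falls more than $\zeta$ below its mean is at most
$$g\,(2^d+1)^T\,2^{2^T}e^{-2\zeta^2M}.$$
This is at most $1/4$ when $C$ is large. Fix decoys for which no such deviation occurs and (9) holds.

**The learner.** Fix the learner's randomness and samples, and run it against the oracle for the decoys alone. Its queries in this run do not depend on $\xi^*$. By (9) and (10), adding $\xi^*$ to the class changes some answer with probability at most $2e^{-cd/k}\le1/8$.

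By Hoeffding's inequality, $\max_jR_j(\xi^*)\le\bar p+\zeta$ with probability at least $1/2$. Averaging shows that some $\xi^*$ has this property and is returned with probability at most $1/4$ over the learner's randomness and samples. Whenever it is not returned, the output is an ensemble of decoys, which satisfies the claimed bound. ∎

### A.5 Proof of Theorem 8

**Upper bound.** Take $Q$ from Lemma 2. Let $\eta=\max_j\mathbb E_j\ell_Q$ and $\ell_0=(kg)^{-1/t}/4$. Consider the majority of $2t-1\le T$ independent draws from $Q$.

In each group, the examples with $\ell_Q>\ell_0$ have mass at most $\eta/\ell_0$. On any other example, the majority makes a robust mistake with probability at most
$$k(4\ell_Q)^t\le\frac{\ell_Q}{g\ell_0}.$$
With probability at least $1/2$, these mistakes have total mass at most $2\eta/\ell_0$ over all groups. Redraw until this holds.

Every group then has empirical risk at most $3\eta/\ell_0=12(kg)^{1/t}\eta$. Run Lemma 2 and the generalization argument of Appendix A.3 with accuracy a small constant times $\varepsilon/(kg)$ to obtain the claim.

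**Lower bound.** Let $a=\lfloor(g/2)^{1/t}/e\rfloor$. If $a\ge1$, take $N=at$ types and let $\mathcal S$ consist of all sets of at most $t$ types. Then $|\mathcal S|\le(ea)^t\le g/2$. If $a=0$, take $N=1$ and $\mathcal S=\{\{1\}\}$. In both cases, each set in $\mathcal S$ contains at most a $4e\,g^{-1/t}$ fraction of the types.

For each $W\in\mathcal S$ and label $y$, create a row $(W,y)$ with label $y$, entry $\varphi$ on $W$, and entry $0$ elsewhere. Repeat rows to reach $g$ groups. We choose $\varphi\le4k^{-1/t}$ so that every pair $(\tau,A)$ has $\mathrm{err}_j\ge1/k$ for some $j$.

*Case 1: $k\ge4^t$.* Take $\varphi=2k^{-1/t}\le1/2$. Let $\pi^\circ$ be an input to $A$ with at most $t$ coordinates of each sign, and let $y=-A(\pi^\circ)$. Choose $W$ containing the types of the coordinates where $\pi^\circ$ differs from $y$. In row $(W,y)$, the input $\pi^\circ$ has probability at least $\varphi^t(1-\varphi)^t\ge1/k$.

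*Case 2: $k<4^t$ and $a\ge1$.* Take $\varphi=1$. Partition the distinct types in $\tau$ into sets $W_+$ and $W_-$ of size at most $t$. The rows $(W_-,+1)$ and $(W_+,-1)$ produce the same deterministic input. The rule has error $1$ on one of them.

*Case 3: $k<4^t$ and $a=0$.* Take $\varphi=1/2$. The input is uniform under both labels, so some row has error at least $1/2$.

In every case,
$$\bar p\le16e\,(kg)^{-1/t},\qquad \max_j\big(1-(1-\mathrm{err}_j)^k\big)\ge1-1/e.$$
There are finitely many pairs $(\tau,A)$, and these quantities are continuous in the entries. Since $16e<44$ and $1-1/e>1/2$, we may move the entries slightly into $(0,1)$ and apply Lemma 4 with a sufficiently small $\zeta$. ∎
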